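# One Corpus Determines the Adapter: A Theory of Output-Side Adaptation Between Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

In output-side domain adaptation, a learner that can write in one language must learn to write in a second one, of which it sees only an unlabeled corpus. Existing bounds charge the choice of a wrong translator to terms that cannot be measured. We prove that, for almost every hidden Markov language with at least two states, the distribution of the translated corpus alone determines the translator, up to the names of the source letters. The translator may change lengths and use unbounded context. It only has to be lossless and to match finite edits with finite edits. The statement fails without either requirement, and it fails for all $n$-gram languages of full support. For length-preserving translators with a window of radius $w$, we give an algorithm that recovers the translator exactly from $e^{O(w)}$ letters in polynomial time. We also show that $e^{\Omega(w)}$ letters are necessary.

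## 1 Introduction

In the output-side domain adaptation problem of Galanti and Wolf [6], the learner receives labeled samples from a source domain and bare outputs from a target domain. Their motivating example is an agent that learns Java from pairs of specifications and programs, is shown a corpus of C# code, and is then asked to program in C#. They propose to learn an invertible adapter that makes the two output distributions match.

Their analysis leaves open whether the corpus contains enough information to select the correct adapter. There are two reasons for doubt. First, many invertible maps preserve a given distribution. Second, under a domain shift the two corpora have different content, and the correct adapter does not match their distributions at all.

We show that, for hidden Markov languages, both difficulties generically disappear. **The target corpus has only one explanation as a translation of a generic hidden Markov language, up to renaming the letters of that language** (Thm. 1). No source corpus is used, and no bound is placed on the description length of the translator.

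As an example, let one letter act as a full stop, and replace every sentence by an arbitrary identifier of finite mean length, with distinct identifiers for distinct sentences. The identifiers need not reflect the internal structure of the sentences in any way. Still, the distribution of the resulting stream determines how every sentence was spelled.

Our main tool is the group generated by the matrices of the hidden Markov model. A lossless translator preserves the odds between a text and an edited copy of it. We show that these odds determine the group, together with the set of its elements that arise from edits. When the group is free, this set singles out a line in its Cayley tree, and the labels along the line are the original text.

In addition, we show that none of the assumptions can be dropped (Thm. 2). We then turn to finite corpora and finite windows, where we give an efficient algorithm (Thm. 3), a risk bound without adapter terms (Cor. 2), and a lower bound of the same exponential order (Thm. 4).

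## 2 Preliminaries

We first review the existing guarantees and then define our model of text.

### 2.1 Output-side domain adaptation

Let $(D_S,y_S)$ and $(D_T,y_T)$ be the source and target domains. We write $f\circ D$ for the distribution of $f(\xi)$ when $\xi\sim D$, and $R_D[h_1,h_2]=\mathbb E_{\xi\sim D}\,\ell(h_1(\xi),h_2(\xi))$. The learner sees labeled source samples and samples of $D_T^y=y_T\circ D_T$.

In analogy based adaptation, $y_T=T\circ y_S$ for an unknown translator $T$, whose inverse is the adapter. For a candidate adapter $a$, and under bi-Lipschitz assumptions, the bound of [6, Thm. 4] is

$$
\begin{aligned}
R_{D_T}[h,y_T]\lesssim{}& R_{D_S}[a\circ h,y_S]+\operatorname{disc}(a\circ D_T^y,D_S^y)\\
&+R_{D_S}[a\circ h_T^*,h_S^*]+R_{D_S}[h_S^*,y_S]+R_{D_T}[h_T^*,y_T].
\end{aligned}\tag{1}
$$

Here, disc is a discrepancy distance, and $h_S^*,h_T^*$ are the best hypotheses available in the two domains. The terms that involve $h_T^*$ depend on $a$ and cannot be estimated from the data.

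**Guarantees for unpaired mapping.** Galanti, Wolf and Benaim [5, 7] conjecture that the mapping of least complexity is the correct one, and bound the risk by the spread of the mappings that fit the data. For smooth maps between continuous spaces, uniqueness is known given several pairs of distributions [2], or given structural constraints and an aligned pair [20].

For sequences, the analyses in [16, 23, 24] concern maps that act on one symbol at a time. The closest work is that of Goldwasser, Gruber, Kalai and Paradise [9], who also study lossless translators under a domain gap. Their learner has a prior over plausible translations. Their bounds grow with the logarithm of the size of the translator family, and do not address running time. Our language model is different from theirs. Within it, Thm. 1 needs neither a prior over the content nor a capacity bound, and Thm. 3 is algorithmic.

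**Codings of stationary processes.** Parry, Krieger and Schmidt [14, 18, 19] obtained invariants of Markov shifts under codes of finite expected length. The idea of comparing the odds of finite modifications comes from this theory. Classical identifiability results for hidden Markov models, such as [13], assume that the letters are observed. Recovering a latent process through an unknown invertible map is also the aim of nonlinear ICA [10], in a continuous setting with independent components. We are not aware of an earlier result that recovers a discrete process through an unknown code of variable length and unbounded context.

### 2.2 Languages and translators

Alphabets are finite and have at least two letters. We denote by $A^*$ the finite words over $A$, including the empty word, and by $\sigma$ the shift, $(\sigma x)_i=x_{i+1}$. The *text* of $x\in A^{\mathbb Z}$ is its orbit $[x]=\{\sigma^jx:j\in\mathbb Z\}$.

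We write $x\sim\tilde x$ if $[x]=[pus]$ and $[\tilde x]=[p\tilde us]$, for a left-infinite word $p$, a right-infinite word $s$, and finite words $u,\tilde u$ of any lengths. The classes of $\sim$ are countable, and we call them *edit classes*.

**Definition 1 (Hidden Markov language).** An HMM with $k$ states is a tuple $(M_a)_{a\in A}$ of $k\times k$ matrices with positive entries, whose sum is row-stochastic. The chain moves from state $i$ to state $j$ and writes $a$ with probability $M_a(i,j)$. If $\rho$ is its stationary row vector, the written sequence has the distribution $\mu$ given by

$$\mu[u]=\rho M_u\mathbf 1,\qquad M_u=M_{u_1}\cdots M_{u_n}.$$

"Almost every" refers to Lebesgue measure on these tuples. Below, $c,C$ are positive constants that depend only on the HMM and may change from line to line. By positivity, $\mu$ is ergodic, mixes exponentially fast, and satisfies

$$e^{-C|u|}\le\mu[u]\le e^{-c|u|},\qquad \mu[uv]\ge c\,\mu[u]\mu[v].\tag{2}$$

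**Definition 2 (Translator).** A translator is given by a Borel map $t:A^{\mathbb Z}\to B^*$ with $0<\mathbb E_\mu|t|<\infty$. It sends $x$ to the concatenation

$$Tx=\cdots t(\sigma^{-1}x)\,.\,t(x)\,t(\sigma x)\cdots,$$

where position $0$ follows the dot. Its corpus distribution is

$$(T\circ\mu)(S)=\frac1{\mathbb E|t|}\int\sum_{0\le j<|t(x)|}\mathbf 1_S(\sigma^jTx)\,d\mu(x).$$

This is the distribution of the translated text as seen from a typical position. When $|t|\equiv1$, it is the usual pushforward.

## 3 Identifying the adapter

**Assumptions.** We make one assumption on the translator and one on the language.

**Assumption 1 (Faithful translator).** There is a Borel set $X$ with $\mu(X)=1$ such that, for all $x,\tilde x\in X$,

$$[Tx]=[T\tilde x]\iff[x]=[\tilde x],\qquad Tx\sim T\tilde x\iff x\sim\tilde x.$$

The first condition says that $T$ is *lossless*, and the second that it is *edit-stable*. Every injective sentence-by-sentence translation that keeps the full stops and has finite mean length is faithful.

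Translators that read across sentences are covered as well. Suppose that $t(x)$ is determined by the letters within a radius $r(x)$ of the origin, with $\mathbb E r<\infty$. By the Borel–Cantelli lemma, $r(\sigma^ix)<|i|/2$ for all but finitely many $i$. An edit of $x$ therefore changes only finitely many output words. Hence, $T$ is faithful whenever both $T$ and a decoder of $T$ have finite mean context.

Let $F(A)$ be the free group on $A$. We refer to the elements of $A^*\subset F(A)$ as *positive* words.

**Assumption 2 (Free language).** We have $k\ge2$, the matrices $M_a$ are invertible, and the homomorphism $g\mapsto M_g$ is injective on $F(A)$. Its image $\Gamma$ projects to a Zariski dense subgroup of $\mathrm{PGL}_k(\mathbb C)$.

The density condition means that no nonzero homogeneous polynomial vanishes on $\Gamma$. It implies that the matrices $M_u$, for positive words of length at most $k^2$, span all $k\times k$ matrices. Indeed, these spans increase strictly until they form an algebra, and this algebra contains the inverses $M_a^{-1}$.

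An explicit free language is

$$M_0=\frac15\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad M_1=\frac15\begin{pmatrix}1&1\\1&2\end{pmatrix},$$

since the two integer matrices freely generate the commutator subgroup of $\mathrm{SL}_2(\mathbb Z)$, which has finite index.

**Lemma 1.** *For every alphabet and every $k\ge2$, almost every HMM is free.*

*Proof.* Consider the invertible tuples in the complex affine space $\sum_aM_a\mathbf 1=\mathbf 1$. For each $g\ne1$, the condition $M_g\ne I$ is Zariski open. For each degree, so is the condition that no nonzero form of that degree vanishes on $\Gamma$. There are countably many conditions, so it suffices to find one complex tuple that satisfies them all.

By Tits [22], $\mathrm{PGL}_k(\mathbb C)$ has a Zariski dense free subgroup of every finite rank at least two. Lift $|A|$ free generators to matrices, and scale them so that their sum has the eigenvalue $1$. Then conjugate them so that the eigenvector is $\mathbf 1$. ∎

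### 3.1 Two lemmas on edits

Let $\mu_-$ and $\mu_+$ be the distributions of the past $(x_i)_{i<0}$ and of the future $(x_i)_{i\ge0}$. Let $q$ be the hidden state between them. Define a row vector and a column vector by

$$l(p)_i=\mathbb P[q=i\mid\text{past}=p],\qquad r(s)_i=\mathbb P[q=i\mid\text{future}=s]/\rho_i.$$

By the Markov property, for every word $u$ and every Borel set $S$,

$$\mu\{p.us:(p,s)\in S\}=\int_S l(p)M_ur(s)\,d\mu_-(p)\,d\mu_+(s).\tag{3}$$

The first lemma adapts a maximum principle from the theory of random matrix products [4, 8].

**Lemma 2.** *Let $\mu$ be free. If $f$ is a nonzero polynomial, homogeneous in each of its two vector arguments, then $f(l(p),r(s))\ne0$ for $\mu_-\otimes\mu_+$-almost every $(p,s)$.*

*Proof.* By Fubini's theorem, it suffices to show that the directions of $l$ and of $r$ give no mass to proper subvarieties of $\mathbb P^{k-1}(\mathbb C)$. Let $\eta_j$ be the distribution of the direction of $l$, given $q=j$. Since $l(pa)$ is proportional to $l(p)M_a$,

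$$\eta_j(V)=\sum_{a,i}\frac{\rho_iM_a(i,j)}{\rho_j}\,\eta_i(VM_a^{-1}).\tag{4}$$

The weights are positive and sum to one.

Suppose that some $\eta_j$ charges a proper irreducible subvariety, and let $d$ be the least dimension for which this happens. Distinct irreducible subvarieties of dimension $d$ meet in null sets. Therefore, the maximum of $\eta_j(V)$ over all $j$ and all such $V$ is attained, and only at finitely many pairs $(j,V)$.

By Eq. 4, if $(j,V)$ is maximal, then so is $(i,VM_a^{-1})$ for all $i,a$. The union of the maximal varieties is thus a nonempty proper subvariety that is invariant under $\Gamma$. By Zariski density, it is invariant under $\mathrm{PGL}_k(\mathbb C)$, which acts transitively. This is a contradiction.

For $r$, the same argument applies with the identity $\eta_i(V)=\sum_{a,j}M_a(i,j)\eta_j(M_a^{-1}V)$. ∎

In particular, $l$ and $r$ have positive entries almost surely. By Eq. 3, edits then preserve null sets.

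We next encode edits as group elements. Let $x$ have no eventually periodic tail. If $[\tilde x]$ is obtained from $x$ by replacing $x_{-m}\cdots x_{n-1}$ with $u$, set

$$g_x(\tilde x)=(x_{-m}\cdots x_{-1})^{-1}\,u\,(x_0\cdots x_{n-1})^{-1}\in F(A).\tag{5}$$

Given $m,n\ge0$, the word $u$ is unique, because neither tail is eventually periodic. Enlarging $m$ or $n$ does not change the product. So $g_x(\tilde x)$ is well defined, and $g_x(x)=1$. The set $G_x=\{g_x(\tilde x):\tilde x\sim x\}$ contains all positive words. Cancellation in Eq. 5 only shortens the three factors, so the reduced form of every element of $G_x$ is again of this shape.

**Lemma 3.** *Let $x\in A^{\mathbb Z}$ and $x'\in A'^{\mathbb Z}$ have no eventually periodic tails. If an isomorphism $\alpha:F(A)\to F(A')$ maps $G_x$ onto $G_{x'}$, then $[x']=[\pi x]$ for a bijection $\pi:A\to A'$. If an anti-isomorphism does so, then $[x']$ is the reversal of such a text $[\pi x]$.*

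*Proof.* Reversing words is an anti-automorphism that maps $G_{x'}$ to the corresponding set for the reversed sequence. The second claim therefore follows from the first, which we prove in three steps.

*Positive words are mapped to conjugates of positive words.* Let $u$ be a nonempty positive word. Write $\alpha(u)=\gamma z\gamma^{-1}$ in reduced form, with $z$ cyclically reduced. For every $N\ge1$, the reduced word $\gamma z^N\gamma^{-1}$ lies in $G_{x'}$. By Eq. 5, its exponents change sign at most twice. Hence, all letters of $z$ have the same sign.

Suppose that this sign is negative. Then the first half of $z^N$ lies in the first factor of Eq. 5, or its second half lies in the last factor. In either case, that half is at the fixed distance $|\gamma|$ from the corresponding end of the word. Letting $N\to\infty$ shows that $x'$ has an eventually periodic tail, a contradiction. So $z$ is positive. The same holds for $\alpha^{-1}$.

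*The isomorphism is a renaming followed by a conjugation.* On the abelianizations, $\alpha$ and $\alpha^{-1}$ are mutually inverse matrices of nonnegative integers, and so they are permutation matrices. After renaming the letters, we may assume that $A=A'$ and that this permutation is the identity. By the first step, $\alpha(a)$ is conjugate to $a$, and $\alpha(ab)$ is conjugate to a positive word of length two.

Consider the Cayley tree of $F(A)$, which has an edge labeled $a$ from each $\gamma$ to $\gamma a$. The element $\gamma a\gamma^{-1}$ translates its axis $\gamma\langle a\rangle$ by one. If the axes of $\alpha(a)$ and $\alpha(b)$ were at distance $d>0$, their product would have cyclically reduced length $2+2d$ [3]. Hence, the axes meet pairwise. Finitely many pairwise intersecting subtrees have a common vertex $\gamma$, and thus $\alpha(a)=\gamma a\gamma^{-1}$ for all $a$.

*The set $G_x$ determines a line.* Let $L_x$ be the line through $1$ whose edges spell $x$. By Eq. 5, $G_x=G(L_x)$, where

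$$G(L)=\{\beta u\delta^{-1}:\beta,\delta\in L,\ u\in A^*\}.$$

Therefore, $G(\gamma L_x)=\gamma G_x\gamma^{-1}=G(L_{x'})$. We claim that every positively directed line $L$ satisfies

$$L=\{\beta:\beta a\beta^{-1}\in G(L)\text{ for all }a\in A\}.\tag{6}$$

The inclusion of $L$ in the right hand side is clear. Let $\beta\notin L$. After a translation, the point of $L$ closest to $\beta$ is $1$, and $L=L_z$ for some sequence $z$. The reduced word $\beta$ then starts with neither $z_0$ nor $z_{-1}^{-1}$.

Choose a letter $a$ such that $\beta$ does not end with $a^{\pm1}$. The word $\beta a\beta^{-1}$ is reduced and contains a positive letter. Suppose that it has the shape of Eq. 5. If its first letter is negative, that letter is $z_{-1}^{-1}$. Otherwise, its last letter is negative and equals $z_0^{-1}$, so that $\beta$ starts with $z_0$. Both cases are excluded, which proves Eq. 6.

It follows that $\gamma L_x=L_{x'}$. Translations preserve edge labels, and so $[x']=[x]$. ∎

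### 3.2 The uniqueness theorem

We use the theorem of Marcus and Moyls [15]: a linear map on complex $k\times k$ matrices that sends rank one matrices to rank one matrices has the form $Z\mapsto QZP$ or $Z\mapsto QZ^{\top}P$, with $P,Q$ invertible.

**Theorem 1.** *Let $\mu,\mu'$ be free HMMs over alphabets $A,A'$, with $k,k'$ states. Let $T,T'$ be faithful translators for them, into the same alphabet. If*

$$T\circ\mu=T'\circ\mu',$$

*then $k=k'$, and there is a bijection $\pi:A\to A'$ such that $\pi\circ\mu=\mu'$ and*

$$[T'(\pi x)]=[Tx]\quad\text{for $\mu$-almost every }x.$$

*Proof.* Primes mark the objects that belong to $(\mu',T')$. Let $\nu$ be the common corpus distribution.

*Step 1: matching the sequences.* Edits preserve null sets, so we may take the set $X$ of Assumption 1 to be a union of edit classes. We may also assume that no $x\in X$ has an eventually periodic tail, and that $Tx$ is bi-infinite and aperiodic. For the last property, note that there are countably many periodic texts, and each is the image of at most one text. We choose $X'$ in the same way.

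For $x\in X$ and $0\le j<|t(x)|$, set $J(x,j)=\sigma^jTx$. This map is injective: losslessness determines $[x]$, and aperiodicity determines which output word covers the origin, and where. It carries the product of $\mu$ and the counting measure to $\mathbb E|t|\cdot\nu$. Its image is a shift-invariant Borel set of full measure. The same holds for $J'$.

Hence, for almost every $x$, there is a unique pair $(\psi x,j)$ with $J'(\psi x,j)=Tx$. The map $\psi$ has the following properties.

- **(P1)** $[T'\psi x]=[Tx]$.
- **(P2)** Its domain splits into countably many Borel pieces, on each of which $\psi$ is injective and multiplies measure by $\kappa=\mathbb E|t'|/\mathbb E|t|$. To obtain a piece, fix $j$ and the first $n\ge0$ for which $t(\sigma^nx)$ is nonempty. In particular, preimages of null sets are null.
- **(P3)** For $n\ge0$, we have $\psi(\sigma^nx)=\sigma^\tau\psi x$ for some $\tau\ge0$, since both translators write their output words in order.
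- **(P4)** For almost every $x$, the map $\psi$ induces a bijection between the texts in the edit class of $x$ and those in the edit class of $\psi x$.

For (P4), construct $\psi'$ in the opposite direction. Almost surely, $\psi$ and $\psi'$ are defined on the whole of the two classes. By (P1) and faithfulness, they map each class into the other and are mutually inverse on texts.

*Step 2: comparing the odds.* Fix $n\ge k^2$, and let $U$ be the set of words of length at most $3n$. For $u\in U$, let $x^u$ be obtained from $x$ by replacing $u_0=x_{-n}\cdots x_{n-1}$ with $u$, keeping the left tail in place. All of these sequences have the same two tails $(p,s)$.

By (P4), the finitely many texts $[\psi x^u]$ arise from $\psi x$ by replacements in one window around the origin. Thus,

$$\psi x^u=\sigma^{j_u}(p'.v_us'),$$

with tails $(p',s')$ that do not depend on $u$.

Partition a set of full measure into countably many Borel pieces on which $u_0$, the window, the words $v_u$ and the integers $j_u$ are constant, and on which each $x^u$ stays in a single piece of (P2). Fix a piece $E$ of positive measure, and regard it as a set of pairs $(p,s)$. The map $\Phi(p,s)=(p',s')$ is injective on $E$. By (P2) and Eq. 3, for all Borel $S\subset E$ and all $u\in U$,

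$$\kappa\int_S lM_ur\,d\mu_-d\mu_+=\int_{\Phi S}l'M'_{v_u}r'\,d\mu'_-d\mu'_+.$$

The integrands are positive, so $\Phi$ and its inverse preserve null sets. By the Radon–Nikodym theorem, there is a positive function $\omega$, which does not depend on $u$, such that almost everywhere on $E$,

$$l'(p')M'_{v_u}r'(s')=\omega(p,s)\,l(p)M_ur(s)\qquad\text{for all }u\in U.\tag{7}$$

*Step 3: recovering the matrices.* Define linear maps on $k\times k$ and on $k'\times k'$ matrices by

$$\Theta(Z)=(\operatorname{tr}M_uZ)_{u\in U},\qquad\Theta'(Z)=(\operatorname{tr}M'_{v_u}Z)_{u\in U}.$$

The map $\Theta$ is injective, since the $M_u$ span. Eq. 7 reads $\Theta'(r'l')=\omega\,\Theta(rl)$.

By Lem. 2, the matrices $r'l'$ taken over any set of positive measure span all $k'\times k'$ matrices. So the image of $\Theta'$ lies in that of $\Theta$. The linear map $\Lambda=\Theta^{-1}\Theta'$ is therefore well defined, and

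$$\Lambda(r'l')=\omega\,rl\quad\text{almost everywhere on }E.$$

The matrices $rl$ span as well, so $\Lambda$ is onto and $k'\ge k$. Exchanging the roles of the two languages gives $k=k'$. Hence, $\Lambda$ is invertible.

Each $2\times2$ minor of $\Lambda(r'l')$ is a bihomogeneous polynomial in $(l',r')$ that vanishes on a set of positive measure. By Lem. 2, it vanishes identically. Thus, $\Lambda$ maps complex rank one matrices to rank one matrices. By the Marcus–Moyls theorem and the identity $\operatorname{tr}M'_{v_u}Z=\operatorname{tr}M_u\Lambda(Z)$, there are invertible $P,Q$ such that

$$M'_{v_u}=PM_uQ\ \text{ for all }u\in U,\qquad\text{or}\qquad M'_{v_u}=(PM_uQ)^{\top}\ \text{ for all }u\in U.\tag{8}$$

*Step 4: recovering the group.* Almost every $x$ lies in a piece of positive measure for every $n$. Fix such an $x$, and let $x'=\psi x$. The outer factors in Eq. 5 do not depend on $u$, so they can be absorbed into $P$ and $Q$. This gives

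$$M'_{g_{x'}(\psi x^u)}=\chi_n\big(M_{g_x(x^u)}\big)\qquad\text{for all }u\in U,$$

where $\chi_n(Z)=P_nZQ_n$ or $\chi_n(Z)=P_nZ^{\top}Q_n$. Taking $u=u_0$ shows that $\chi_n(I)=I$. Hence, $\chi_n$ is an automorphism or an anti-automorphism of the matrix algebra.

For every $n$, the edits $x^u$ include the insertion at the origin of each word of length at most $k^2$. The matrices of these words span, so $\chi_n=\chi$ does not depend on $n$.

As $n$ grows, the texts $[x^u]$ exhaust the edit class of $x$. By (P4), $\chi$ maps $\{M_g:g\in G_x\}$ onto $\{M'_g:g\in G_{x'}\}$. These sets generate $\Gamma$ and $\Gamma'$. By Assumption 2, $\chi$ lifts to an isomorphism or an anti-isomorphism $F(A)\to F(A')$ that maps $G_x$ onto $G_{x'}$.

*Step 5: recovering the text.* By Lem. 3, $[\psi x]$ is $[\pi x]$ or its reversal, for some bijection $\pi$. Each of these finitely many alternatives is a shift-invariant event. By ergodicity, one of them holds almost surely.

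Suppose that $\psi x=\sigma^{j(x)}(\pi x)^{\mathrm{rev}}$. Then

$$\psi(\sigma^nx)=\sigma^{j(\sigma^nx)-j(x)-n}\,\psi x.$$

By Poincaré recurrence, $j(\sigma^nx)=j(x)$ for some $n\ge1$. Since $\psi x$ is aperiodic, this contradicts (P3).

Therefore, $[\psi x]=[\pi x]$, and (P1) gives $[T'\pi x]=[Tx]$. Finally, by (P2), $\pi\circ\mu$ is absolutely continuous with respect to $\mu'$. Both are ergodic, and so they are equal. ∎

We return to the adaptation problem. Let $\ell$ be the 0-1 loss on texts.

**Corollary 1.** *Assume that $\mu=y_S\circ D_T$ is a free HMM, and that $y_T=T\circ y_S$ as texts, with $T$ faithful. Let $(\mu',T')$ be any free HMM and faithful translator that reproduce the target corpus distribution. Then there is a bijection of letters $\pi$ such that every source hypothesis $h$ satisfies*

$$R_{D_T}[T'\circ\pi\circ h,\,y_T]\le R_{D_T}[h,y_S].$$

*If $D_S=D_T$, $\mu'=D_S^y$, and the letters have distinct frequencies, then $\pi$ is the identity.*

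*Proof.* By Thm. 1, almost surely, $[h(\xi)]=[y_S(\xi)]$ implies $[T'\pi h(\xi)]=[y_T(\xi)]$. The last claim follows from $\pi\circ\mu=\mu'$. ∎

The case $D_S=D_T$ is the programming example of [6]. In comparison with Eq. 1, only the source risk remains. When $D_S\ne D_T$, the two corpora may have unrelated statistics, and the remaining ambiguity in the translator is a choice among $|A|!$ namings of the letters.

### 3.3 The assumptions are needed

We use the marker method of symbolic dynamics [11]. A set of words of equal length is *marked* if, for a common $q$, each word starts with $1^q0$, contains no other occurrence of $1^q$, and ends with $0$.

Occurrences of marked words cannot overlap. Consequently, an involution of the set extends to an involution of $A^{\mathbb Z}$, which rewrites all occurrences at once and creates no new ones. It extends in the same way to finite words.

**Theorem 2.** *In each of the following cases, there are translators $T,T'$ with $T\circ\mu=T'\circ\mu$ and $[Tx]\ne[T'x]$ almost surely.*

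1. *$\mu$ is any stationary Markov chain of finite order and full support, and $T,T'$ are faithful with finite windows.*
2. *$\mu$ is any HMM, and $T,T'$ have finite windows but are not required to be lossless.*
3. *$\mu$ is any HMM, and $T,T'$ are lossless but are not required to be edit-stable.*

*Proof.* If $T,T'$ are continuous and commute with $\sigma$, each set $\{x:Tx=\sigma^jT'x\}$ is closed and invariant. By ergodicity and full support, it is either null or all of $A^{\mathbb Z}$. In the first two cases, it thus suffices to check that $T$ is not a shift of $T'$.

1\. Let $d\ge1$ bound the order of the chain. Let $T'$ be the identity, and let $T$ exchange the marked words $11\,0^d\,1\,0^{d+1}$ and $11\,0^{d+1}\,1\,0^d$. These have the same first $d$ letters, the same last $d$ letters and the same $(d+1)$-gram counts. An exchange therefore preserves the probability of every finite word that contains it, and so $T\circ\mu=\mu$. The map $T$ fixes $0^\infty10^\infty$ and is not the identity, so it is not a shift.

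2\. Let $z_i=0^i1$. For a permutation $\tau$ of $\{1,\dots,2k\}$, form the marked word $11\,z_{\tau(1)}\cdots z_{\tau(2k)}\,0$. Let $U_+$ and $U_-$ be the sets of words that come from even and from odd permutations. The Amitsur–Levitzki theorem [1] states that $\sum_\tau\operatorname{sgn}(\tau)Z_{\tau(1)}\cdots Z_{\tau(2k)}=0$ for all $k\times k$ matrices $Z_i$. Hence,

$$\sum_{u\in U_+}M_u=\sum_{u\in U_-}M_u.$$

Let $T_\pm$ write $1$ where a word of $U_\pm$ starts, and $0$ elsewhere. The probability of seeing $1$ at each of finitely many given positions is zero if the words would overlap. Otherwise, it depends on $U_\pm$ only through the sum above. These probabilities determine the distribution, so $T_+\circ\mu=T_-\circ\mu$. For $u\in U_+$, the sequence $0^\infty u0^\infty$ is mapped to the zero sequence by $T_-$ but not by $T_+$.

3\. By Ornstein's theory [17], a factor of a mixing Markov chain is isomorphic to a Bernoulli shift, and Bernoulli shifts of equal entropy are isomorphic. So $\mu$, whose entropy is positive, is isomorphic to a product of two nontrivial Bernoulli shifts. Shifting only the first factor defines a measure-preserving bijection $T$ that commutes with $\sigma$ and moves almost every point off its orbit. Take $T'$ to be the identity. ∎

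When the letter frequencies are distinct, no renaming preserves $\mu$, so the conclusion of Thm. 1 fails in all three cases. The first case shows the role of hidden memory. No $n$-gram model of full support determines the adapter, however large $n$ is, while two hidden states almost always do.

## 4 Learning the adapter from a finite corpus

For $w\ge1$, let $\mathcal H_w$ be the class of maps $T:A^{\mathbb Z}\to B^{\mathbb Z}$ for which there are tables $t$ and $d$ such that, for all $x$ and $i$,

$$(Tx)_i=t(x_{i-w},\dots,x_{i+w}),\qquad x_i=d\big((Tx)_{i-w},\dots,(Tx)_{i+w}\big).$$

These translators are faithful. The table $t$ has $|A|^{2w+1}$ entries, so a search over all tables takes doubly exponential time in $w$.

### 4.1 Generalization bounds

We need a quantitative form of freeness. Solomyak and Takahashi [21, Thm. 1.2] prove that, for almost every tuple of positive matrices, the products along distinct words of a common length $m$ are at distance at least $e^{-Cm}$. We add two simpler estimates.

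**Lemma 4.** *For almost every HMM with $k\ge2$, there is a $C$ such that, for all $m\ge1$:*

1. *$\|M_u-M_{u'}\|\ge e^{-Cm}$ for distinct $u,u'\in A^m$.*
2. *$|\det M_u-\det M_{u'}|\ge e^{-Cm}$ for $u,u'\in A^m$ with different letter counts.*
3. *$\|M_g-M_u\|\ge e^{-Cm}$ whenever $g=a^ib\,a^{-d}b'a^j$, with distinct letters $a,b,b'$, $1\le d\le m$ and $|i|,|j|\le m$, and $u$ is a positive word with the same signed letter counts as $g$.*

*Proof.* By the Perron–Frobenius theorem, positive tuples are smoothly parameterized as $(\lambda DM_aD^{-1})_a$. Here, $(M_a)$ is an HMM, $\lambda>0$, and $D$ is positive diagonal with $D_{11}=1$. The three properties do not depend on $\lambda$ or $D$. We may therefore prove them for almost every positive tuple. The first one is the cited theorem.

For the second, $\log|\det M_u/\det M_{u'}|$ is a nonzero integer combination, with coefficients at most $m$ in absolute value, of the numbers $\log|\det M_a|$. Scaling the matrices separately translates these numbers independently. There are polynomially many combinations, and the claim follows from the Borel–Cantelli lemma.

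For the third, fix an invertible $M_a$. Let $\lambda$ be its Perron eigenvalue, with left and right eigenvectors $l_1,r_1$ such that $l_1r_1=1$. Let $l_2,r_2$ be eigenvectors for another eigenvalue $\lambda_2$, so that $|\lambda_2|<\lambda$ and $l_2r_1=0$. The difference $M_g-M_u$ is bilinear in $(M_b,M_{b'})$. Evaluate it at $(r_1l_1,r_1l_2)$, where $\|M_g\|\ge e^{-Cm}$.

- If $b'$ precedes $b$ in $u$, then $M_u=0$.
- If $u=a^{i'}b\,a^{d'}b'a^{j'}$, then $M_u=(\lambda_2/\lambda)^{j'-j}M_g$.
- If in addition $j'=j$, then $i'\ne i$, because $d'\ge0>-d$. Evaluating instead at $(r_2l_1,r_1l_1)$ gives $M_u=(\lambda_2/\lambda)^{i'-i}M_g$.

In every case, some entry of $M_g-M_u$ is a bilinear form with a coefficient of size at least $e^{-Cm}$. In a fixed box, a quadratic polynomial with a coefficient of size one is smaller than $\varepsilon$ in absolute value on a set of measure $O(\sqrt\varepsilon)$. There are polynomially many pairs $(g,u)$, and the Borel–Cantelli lemma applies again. ∎

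**Theorem 3.** *There is an algorithm with the following property. For almost every HMM $\mu$ with $k\ge2$ states, there is a $C$ such that the following holds for all $w\ge1$, $T\in\mathcal H_w$ and $\delta\in(0,1)$. Given $k$, $w$ and*

$$n\ge e^{Cw}/\delta^2$$

*consecutive letters drawn from $T\circ\mu$, the algorithm runs in time polynomial in $n$. With probability at least $1-\delta$, it outputs the table of a map $\hat T$ such that $\hat T\circ\pi=\sigma^j\circ T$, for a bijection of letters $\pi$ and an integer $j$.*

*Proof.* Let $\nu=T\circ\mu$. We first describe the algorithm in terms of the exact probabilities of words of length $O(w)$, and then account for sampling.

*Step 1: padded words.* For $b\in A$, let $\bar b$ be the target letter with $T(b^\infty)=\bar b^\infty$. These letters are distinct. They are exactly the letters that can occur in a run of length $4w+1$, since such a run decodes to a run of length $2w+1$. The algorithm uses them as the names of the source letters, which defines $\pi$. Fix one of them and call it $\bar0$.

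A word $v=\bar0^{5w}z\,\bar0^{5w}$ with $\nu[v]>0$ is called *padded*. An occurrence of $v$ at positions $1,\dots,|v|$ determines the source at positions $w+1,\dots,|v|-w$. Extend this source word by $w$ zeros on each side, and denote the result by $u(v)$. It starts and ends with $0^{4w}$, and

$$T(0^\infty u(v)\,0^\infty)=\bar0^\infty v\,\bar0^\infty.$$

Thus, $v\mapsto u(v)$ is injective, and its image contains every word of the form $0^{6w}z\,0^{6w}$. If $v,v'$ are padded, then so are $vv'$ and $v\bar0v'$, with sources $u(v)u(v')$ and $u(v)\,0\,u(v')$.

Given the determined source letters, the occurrence of $v$ imposes one condition on the $2w$ source letters to their left, and one on the $2w$ letters to their right. These conditions do not depend on $v$, and zeros satisfy them. Therefore,

$$\nu[v]=\zeta M_{u(v)}\zeta'\tag{9}$$

for fixed vectors $\zeta,\zeta'$, whose norms lie between $e^{-Cw}$ and $e^{Cw}$.

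*Step 2: matrices.* This step follows the spectral method for HMMs [12]. Among the padded words of length at most $12w+k^2$, choose $p_1,\dots,p_k$ and $s_1,\dots,s_k$ that maximize $|\det H|$, where $H_{ij}=\nu[p_is_j]$. By Eq. 9, $H=OO'$, where $O$ has the rows $\zeta M_{u(p_i)}$ and $O'$ has the columns $M_{u(s_j)}\zeta'$.

The images of any unit vector under the matrices $M_z$, $|z|\le k^2$, span $\mathbb R^k$. By compactness, some $k$ of them have a determinant of absolute value at least $c$. Using the sources $0^{6w}z\,0^{6w}$, we get $|\det H|\ge e^{-Cw}$. It follows that $O^{\pm1}$ and $H^{-1}$ have norms at most $e^{Cw}$.

For a padded word $v$, and also for $v=\bar0$ with $u(\bar0)=0$, compute

$$N(v)=\big(\nu[p_ivs_j]\big)_{ij}\,H^{-1}=OM_{u(v)}O^{-1}.\tag{10}$$

In particular, $\det N(\bar0)=\det M_0$. Repeating these two steps with each $\bar b$ in the role of $\bar0$ gives all of the numbers $\det M_b$.

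*Step 3: single letters.* Let $m=14w$. For each $b\ne0$, list the padded words $v$ of length $m$ with

$$\det N(v)=\det M_b\,(\det M_0)^{m-1}.$$

By Lem. 4(2), these are the words with $u(v)=0^ib\,0^{m-1-i}$, for some unknown offset $0\le i<m$. For such a word, $K(v)=N(v)N(\bar0)^{1-m}$ represents the group element $0^ib\,0^{-i}$, in the sense of Eq. 10.

*Step 4: a common offset.* Search for one word $v_b$ from each list such that, for all ordered pairs $b\ne b'$,

$$K(v_b)K(v_{b'})N(\bar0)^{m-2}=N(v)\quad\text{for some padded $v$ of length $m$}.$$

If the two offsets are $i$ and $i'$, the left hand side represents $0^ib\,0^{i'-i}b'\,0^{m-2-i'}$. The choice in which all offsets equal $6w$ passes the test. If $i'<i$, the test fails, by Lem. 4(2) when the letter counts differ and by Lem. 4(3) when they agree. Both orders are tested, so every accepted choice has a common offset $i$.

*Step 5: reading the table.* Set $K_0=N(\bar0)$ and $K_b=K(v_b)$. For $z\in A^{2m}$, the product

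$$N(\bar0)^mK_{z_1}\cdots K_{z_{2m}}N(\bar0)^{2m}$$

represents the positive word $0^{m+i}z\,0^{2m-i}$. By Step 1 and Lem. 4(1), it equals $N(v)$ for exactly one padded word $v$ of length $5m$. Define

$$\hat t(z)=v_{2m+w}=t(z_{m-i},\dots,z_{m-i+2w}).$$

The map with the table $\hat t$ is a shift of $T$.

*Step 6: sampling.* Run the algorithm with empirical frequencies, on the words that appear in the corpus. Declare two quantities equal when they differ by less than $\varepsilon=n^{-1/4}$.

At most $e^{Cw}$ words of the relevant lengths have positive probability, and each of them has probability at least $e^{-Cw}$. By exponential mixing, each empirical frequency has variance at most $Cw/n$. By Chebyshev's inequality, all frequencies are accurate to within $\eta$, except with probability $e^{Cw}/(n\eta^2)$.

Take $\eta=\varepsilon e^{-C_1w}$, for a sufficiently large constant $C_1$. Then every relevant word appears, and the empirical choice in Step 2 still has $|\det H|\ge e^{-Cw}$. Each $N(v)$ is thus estimated to within $e^{Cw}\eta$.

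An error bound of the same form holds for the determinants and for all of the products above. For the long products, note that after conjugating by $O$, or by $OM_0^i$ in Step 5, they consist of $O(w)$ factors of bounded norm. For large $C_1$, all errors are therefore below $\varepsilon/2$.

By Lem. 4, in every comparison that has to fail, the true quantities differ by at least $e^{-Cw}$. This exceeds $2\varepsilon$ when the constant in the statement is large enough. So the empirical run is correct, except with probability $e^{Cw}/\sqrt n$, which is at most $\delta$ after enlarging that constant again. Every search ranges over $e^{O(w)}$ candidates, which gives the running time. ∎

For the risk bound, we use the letter error rate up to a shift,

$$\ell(y,y')=\inf_j\ \limsup_{N\to\infty}\frac1{2N+1}\sum_{|i|\le N}\mathbf 1[y_i\ne y'_{i+j}].$$

**Corollary 2.** *Let $y_T=T\circ y_S$ with $T\in\mathcal H_w$, and let $\mu=y_S\circ D_T$ and $n$ be as in Thm. 3. With probability at least $1-\delta$, every source hypothesis $h$ satisfies*

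$$R_{D_T}[\hat T\circ\pi\circ h,\,y_T]\le(2w+1)\,R_{D_T}[h,y_S].$$

*If $D_S=D_T$, then $\pi$ can be computed from $n$ letters of source output, with an additional failure probability of $\delta$.*

*Proof.* The map $\hat T\circ\pi$ is a shift of $T$, and one wrong source letter affects at most $2w+1$ target letters. For the second claim, run Steps 1 and 2 on the source corpus, with the identity as the translator. The numbers $\det M_b$ are distinct by Lem. 4(2), so matching them identifies $\pi$. ∎

The corpus length and the running time are polynomial in the size of the table of $T$, with a degree that depends on $\mu$. No target inputs and no parallel texts are used.

### 4.2 A lower bound

The exponential dependence on $w$ is not only a matter of rare table entries. It is needed even to reach a small constant error rate, and even if $\mu$ is known. For maps that commute with the shift, define the pseudometric

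$$\Delta(T,T')=\inf_j\ \mathbb P_{x\sim\mu}[(Tx)_0\ne(T'x)_j].$$

**Theorem 4.** *For every HMM $\mu$, there is a $c>0$ such that the following holds for all large $w$. For every learner that sees $n\le e^{cw}$ consecutive target letters and outputs a shift-commuting map $\hat T$, there is a $T\in\mathcal H_w$ for which $\Delta(\hat T,T)\ge c$ with probability at least $1/3$.*

*Proof.* Let $\gamma=\frac12\inf_{j\ne0}\mathbb P[x_0\ne x_j]$, which is positive since the $M_a$ are. Let $q$ be the least integer with $\mu[1^q]\le\gamma/w$. By Eq. 2, $q=O(\log w)$ and $\mu[1^q]\ge c/w$.

Let $W$ be the marked set of all words $1^q0z0$ of length $w$ in which $z$ does not contain $1^q$. By a union bound, a random $z$ has this property with probability at least $1/2$. Hence, by Eq. 2,

$$c/w\le\mu[W]\le\gamma/w.$$

Let $\varepsilon=e^{-\vartheta w}$, for a small constant $\vartheta>0$. Sort the words $u\in W$ into bins according to the $k^2$ integers $\lfloor\varepsilon^{-1}\log M_u(i,j)\rfloor$. There are at most $(Cw/\varepsilon)^{k^2}$ bins.

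Within each bin, greedily pair words whose Hamming distance is at least $\vartheta w$. The unpaired words of a bin lie in one Hamming ball. Its size is at most $e^{\beta(\vartheta)w}$, where $\beta(\vartheta)\to0$ as $\vartheta\to0$. Each word has probability at most $e^{-cw}$, so for small $\vartheta$ the unpaired words have total probability $o(1/w)$.

Let $T\in\mathcal H_w$ exchange the paired words. Since occurrences do not overlap,

$$c\le\mathbb P[(Tx)_0\ne x_0]\le\gamma.$$

For $j\ne0$, the triangle inequality gives $\mathbb P[(Tx)_0\ne x_j]\ge2\gamma-\gamma$. Therefore, $\Delta(T,\mathrm{Id})\ge c$.

The letters $(Tx)_1,\dots,(Tx)_n$ are obtained by applying the same involution to the finite word $x_{1-w}\cdots x_{n+w}$. Paired words have matrices that agree entrywise up to a factor of $e^{\pm\varepsilon}$. So the involution changes the probability of this finite word by a factor of at most $e^{\varepsilon(n+2w)}$.

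For $n\le e^{\vartheta w/2}$, the corpora produced by $T$ and by $\mathrm{Id}$ are thus at total variation distance $o(1)$. No output is at distance less than $\Delta(T,\mathrm{Id})/2$ from both translators. Hence, the learner fails on one of them with probability at least $1/2-o(1)$. ∎

## 5 Conclusion

Output-side adaptation relies on the hope that unlabeled outputs reveal how one language is written in another. For almost every hidden Markov language, they do. The target corpus determines every faithful translator up to the names of the letters, without any match to the source distribution. For finite windows, the translator can be learned efficiently from a corpus of length $e^{\Theta(w)}$.

The results have three limitations. The translator is assumed to be noiseless. The algorithm covers only length-preserving translators, although Thm. 1 does not need this restriction. Finally, uniqueness is proved among free models, whose letters are emitted on transitions. Models with three or more letters whose emissions depend only on the current state satisfy commutation relations, and they are covered only after an arbitrarily small random perturbation.
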